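# Differentially Private Online-to-Batch with Learner-Chosen Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that privately minimizing a convex loss can be cheaper than privately releasing one of its gradients, even with unlimited data, and that the largest possible saving in dimension $d$ is a factor $(\log d)^{1/2-o(1)}$. The saving comes from an online-to-batch conversion in which the learner picks the covariance of each round's Gaussian noise. The nearly matching limit holds for every norm, every convex domain and every private algorithm, and rests on a sharp Cramér–Rao inequality for arbitrary norms.

## 1 Introduction

Fitting a model to a dataset $Z=(z_1,\dots,z_T)$ often comes down to the problem

$$\min_{x\in W}\ \mathcal L_Z(x)=\frac1T\sum_{i=1}^T\ell(x,z_i),\tag{1}$$

where $W\subset\mathbb R^d$ is convex and $\ell$ is convex and Lipschitz in $x$. An answer $\hat x$ is judged by its excess risk $\mathcal L_Z(\hat x)-\min_W\mathcal L_Z$. We also require $\hat x$ to be Rényi differentially private, with privacy parameter $\rho$.

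The cost of privacy is well understood in Euclidean space (Bassily et al., 2014) and for several other norms (Asi et al., 2021; Bassily et al., 2021; Gopi et al., 2023). For general domains, Talwar et al. (2014) give upper bounds in terms of Gaussian width. Zhang, Tran and Cutkosky (2022) make the role of the noise explicit. Their conversion for smooth losses feeds private gradient estimates to an online learner. It accepts any "$(V,\alpha)$-RDP distribution" as noise, and pays $\tilde O(\sqrt V/\rho T)$ for privacy. Up to logarithms and regularity constants, a whole optimization run costs as much as one private gradient.

We ask whether that one gradient has to be paid for. Is the privacy cost of (1) always comparable to the size of the best noise distribution? The best distribution need not be Gaussian: for $\ell_\infty$ error, other mechanisms save a factor $\sqrt{\log d}$ (Ghazi et al., 2021; Dagan and Kur, 2022). But with enough data, adding noise from one fixed distribution is essentially as good as any way of releasing an average (Bhaskara et al., 2012; Edmonds et al., 2020). One might expect the same for optimization.

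This expectation is false. In the conversion of Zhang et al., the learner's moves affect the *scale* of the noise. We let the learner choose its *shape*. For optimization over distributions on a binary tree, this gives excess risk $O(\log d\,(\log\log d)^{3/2}/\rho T)$ for all convex Lipschitz losses. In the same geometry, every private estimate of a single gradient has worst-case error $\Omega(\log^{3/2}d/\rho T)$.

We then show that this example is nearly extremal. In every geometry, once $\rho T\ge\tilde O(d^2)$, no private optimizer improves on the error of the best Gaussian gradient release by more than $O(\sqrt{\log d})$, even on smooth losses. The closest earlier results we know concern releasing averages with $\ell_p$ error for $p\ge2$ (Nikolov et al., 2013; Edmonds et al., 2020; Nikolov and Tang, 2024). By our separation, lower bounds for releasing averages cannot transfer to optimization without loss.

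### 1.1 Preliminaries

**Problem setup.** Fix a norm $\|\cdot\|$ on $\mathbb R^d$ with dual $\|\cdot\|_*$. We write $|\cdot|$ for the Euclidean norm, $\xi$ for an independent standard Gaussian vector, and $c,C,\rho_0$ for positive universal constants.

**Assumption 1.** $W$ is compact and convex, with nonempty interior and diameter $D$ in $\|\cdot\|$.

**Assumption 2.** $\ell(\cdot,z)$ is convex, with subgradients satisfying $\|\nabla\ell(x,z)\|_*\le G$.

A loss is $H$-smooth if $\|\nabla\ell(x,z)-\nabla\ell(x',z)\|_*\le H\|x-x'\|$. Define

$$h(g)=\max_{x\in W}\langle g,x\rangle,\qquad \|g\|_W=h(g)+h(-g)\le D\|g\|_*.$$

The norm $\|g\|_W$ measures how much a gradient error $g$ can distort a comparison between two points of $W$.

**Differential Privacy.** Two datasets are neighbors if they differ in one record. Let $D_\alpha$ be the Rényi divergence, and let $\mathrm{Hel}(P,P')=\|\sqrt P-\sqrt{P'}\|_2$. We apply both to random variables through their laws. The metric $\mathrm{Hel}$ contracts under post-processing. Its square is jointly convex and is at most $D_2$. Also, $\mathrm{Hel}(\mathcal N(\theta,\Sigma),\mathcal N(0,\Sigma))\le|\Sigma^{-1/2}\theta|/2$.

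**Definition 1.** An algorithm $\mathcal A$ is *$\rho$-private* if $D_\alpha(\mathcal A(Z)\|\mathcal A(Z'))\le\alpha\rho^2/2$ for all $\alpha>1$ and all neighbors $Z,Z'$. It is *$\rho$-stable* if $\mathrm{Hel}(\mathcal A(Z),\mathcal A(Z'))\le\rho$ for all neighbors.

Privacy at the single order $\alpha=2$ implies stability. Our algorithms are private, and our lower bounds need only stability.

**Definition 2.** $\mathrm{Opt}$ is the supremum, over losses satisfying Assumption 2, of the minimax expected excess risk of $\rho$-private algorithms. $\mathrm{Grad}$ is the minimax value of $\mathbb E\|\hat g-\frac1T\sum_iz_i\|_W$ over $\rho$-private estimators $\hat g$, for records with $\|z_i\|_*\le G$.

**Definition 3** (Zhang et al., 2022). A mean-zero vector $R$ has a *$(V,\alpha)$-RDP distribution* if $\mathbb E\|R\|_*^2\le V$ and $D_\alpha(R+\theta\|R)\le\alpha\|\theta\|_*^2/2$ for all $\theta$.

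The Gaussian $\mathcal N(0,\Sigma)$ meets the divergence condition exactly when $\theta^\top\Sigma^{-1}\theta\le\|\theta\|_*^2$ for all $\theta$. We call such $\Sigma\succ0$ *admissible*, and set

$$\gamma=\min_{\Sigma\text{ admissible}}\mathbb E\|\Sigma^{1/2}\xi\|_W .$$

Up to constants, this is the factorization constant used in discrepancy theory by Dadush et al. (2018). The Gaussian mechanism gives $\mathrm{Grad}\le2G\gamma/\rho T$.

## 2 Online-to-Batch with Learner-Chosen Noise

Consider first a game with no data. A controller accumulates Gaussian noise, may change its covariance after each step, and tries to keep the total small.

**Definition 4.** A *noise schedule* is a sum $M=\Delta_1+\dots+\Delta_n$ of adapted increments such that, given the past, $\Delta_t\sim\mathcal N(0,\Sigma_t/n)$. Here $\Sigma_t$ is determined by the past and belongs to a fixed finite set $\mathcal S$ of admissible matrices.

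The controller's choices depend on the noise itself, which a private algorithm must keep secret. A learner can avoid this problem by applying the controller's optimal policy to the public sum of signal and noise. The effect of the signal on the value function is then a linear loss, which is what a regret bound measures.

Learners built from value functions and Gaussian smoothing are standard (Rakhlin et al., 2012; Abernethy et al., 2014). Here the value function also selects the privacy mechanism. Define

$$(\mathcal B_\delta U)(s)=\min_{\Sigma\in\mathcal S}\mathbb E\,U(s+\sqrt\delta\,\Sigma^{1/2}\xi).$$

**Algorithm 1: Online-to-Batch with Learner-Chosen Noise**

1. **Input:** the set $\mathcal S$, a number of rounds $N$, and the dataset $Z$.
2. **Initialize:** $U_t=\mathcal B_{1/N}^{\,N-t}h$, $\ s_0=0$, $\ \sigma=2G\sqrt N/(\rho T)$, $\ \eta=1/(\sigma\sqrt N)$.
3. For $t=1,\dots,N$:
   - The learner picks $\Sigma_t$ attaining the minimum in $(\mathcal B_{1/N}U_t)(s_{t-1})$.
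   - It plays $w_t=\nabla\phi_t(s_{t-1})$, where $\phi_t(s)=\mathbb E\,U_t(s+N^{-1/2}\Sigma_t^{1/2}\xi)$.
   - It receives $\tilde g_t=g_t+\sigma\Sigma_t^{1/2}\xi_t$, where $g_t=\frac1T\sum_i\nabla\ell(w_t,z_i)$.
   - It sets $s_t=s_{t-1}-\eta\tilde g_t$.
4. **Return** $\hat x=\frac1N\sum_tw_t$.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. Algorithm 1 is $\rho$-private, and for every noise schedule $M$ with covariances in $\mathcal S$ whose length $n$ divides $N$,*

$$\mathbb E\,\mathcal L_Z(\hat x)-\min_W\mathcal L_Z\le\frac{2G\,\mathbb E\,h(M)}{\rho T}+\frac{\rho TDG}{4\sqrt N}.$$

*In particular, $\mathrm{Opt}\le2G\,\mathbb E\,h(M)/\rho T$.*

**Remark 2.** If $\mathcal S$ contains a single matrix, the learner is an averaged form of follow-the-perturbed-leader. The best such choice gives $G\gamma/\rho T$, a width bound of the kind studied by Talwar et al. (2014). We are interested in what several covariances can add.

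*Proof of Theorem 1.* The property $U(a)-U(b)\le h(a-b)$ holds for $U=h$ and survives translations, averages and minima. So every $U_t$ and $\phi_t$ is Lipschitz with gradients in $W$. In particular, $w_t\in W$.

**Privacy.** Both $w_t$ and $\Sigma_t$ are functions of earlier releases. Changing one record moves $g_t$ by at most $2G/T$ in $\|\cdot\|_*$. By admissibility, round $t$ has Rényi divergence at most $\alpha\rho^2/2N$. These bounds add under adaptive composition (Mironov, 2017).

**Convergence.** Repeating one covariance $N/n$ times shows that $\mathcal B_{1/N}^{N/n}U\le\mathcal B_{1/n}U$. Backward induction along the schedule then gives

$$U_0(0)\le(\mathcal B_{1/n}^nh)(0)\le\mathbb E\,h(M).$$

If $\|g\|_*\le G$, the derivative $\partial_gU_t$ ranges over an interval of length at most $DG$, and $|\Sigma_t^{-1/2}g|\le G$. Gaussian integration by parts therefore gives

$$\partial_g^2\phi_t(s)=\sqrt N\,\mathbb E\big[\partial_gU_t(s+N^{-1/2}\Sigma_t^{1/2}\xi)\,\langle\Sigma_t^{-1/2}g,\xi\rangle\big]\le\sqrt NDG^2 .$$

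Since $\phi_t(s_{t-1})=U_{t-1}(s_{t-1})$,

$$\mathbb E[U_t(s_t)\mid\text{past}]=\phi_t(s_{t-1}-\eta g_t)\le U_{t-1}(s_{t-1})-\eta\langle g_t,w_t\rangle+\tfrac12\eta^2\sqrt NDG^2 .$$

Let $x_\star$ minimize $\mathcal L_Z$. Then $\mathbb E\,U_N(s_N)\ge\mathbb E\langle s_N,x_\star\rangle=-\eta\sum_t\mathbb E\langle g_t,x_\star\rangle$. Summing over $t$ yields

$$\frac1N\sum_t\mathbb E\langle g_t,w_t-x_\star\rangle\le\frac{\mathbb E\,h(M)}{\eta N}+\frac{\eta\sqrt NDG^2}2 .$$

By convexity, the left side bounds the excess risk. Substitute $\eta=\rho T/(2GN)$. ∎

**Main Result.** The next two sections show how far optimization can fall below gradient release.

**Theorem 3.** *Let $d\ge16$, $\rho\le\rho_0$ and $\rho T\ge Cd^2\sqrt{\log d}$. Taking the supremum over all norms and domains in dimension at most $d$,*

$$c\,\frac{\sqrt{\log d}}{(\log\log d)^{3/2}}\ \le\ \sup\frac{\mathrm{Grad}}{\mathrm{Opt}}\ \le\ C\sqrt{\log d}.$$

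*Proof.* The first inequality follows from Theorem 4, using the deepest tree that fits. The second follows from $\mathrm{Grad}\le2G\gamma/\rho T$ and Theorem 9 with $H=G/D$. ∎

## 3 The Tree Case

Index the coordinates by the $d=2^{k+1}-2$ non-root nodes of a complete binary tree of depth $k\ge2$. A node $v$ at depth $j$ has weight $\mu_v=2^{-j}$, so $\sum_v\mu_v=k$. Let $\mathrm{path}(v)$ consist of $v$ and its non-root ancestors. Set

$$W=\mathrm{conv}\big(\{0\}\cup\{\mathbf 1_{\mathrm{path}(v)}\}_v\big),\qquad\|x\|=\sum_v\sqrt{\mu_v}\,|x_v| .$$

A point of $W$ is a probability distribution on the tree, recorded by its subtree masses. The norm is the earthmover distance with edge lengths $\sqrt{\mu_v}$, and $D\le5$.

We use three facts about this geometry:

- $\|\theta\|_*=\max_v|\theta_v|/\sqrt{\mu_v}$.
- A diagonal $\Sigma$ is admissible exactly when $\sum_v\mu_v/\Sigma_{vv}\le1$.
- $h(g)$ is the largest sum of $g$ along a path from the root, so $\mathbb E\,h(\xi)\le\sqrt{2k\log2^{k+1}}\le2k$.

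**Theorem 4.** *In this geometry:*

*(i) There is a noise schedule with $\mathbb E\|M\|_W\le Ck\log^{3/2}k$. Hence $\mathrm{Opt}\le CGk\log^{3/2}k/\rho T$ for all $\rho$ and $T$.*

*(ii) If $\rho\le\rho_0$ and $\rho T\ge Cd$, every $\rho$-stable gradient estimator has worst-case expected error at least $cGk^{3/2}/\rho T$ in $\|\cdot\|_W$.*

**Remark 5.** Apply (ii) to the estimator that adds $2GR/\rho T$. It follows that every $(V,2)$-RDP distribution has $\mathbb E\|R\|_W\ge ck^{3/2}$. The Gaussian $\mathcal N(0,kI)$ attains this order. So on the tree, changing the noise distribution gains only a constant, while adapting its covariance gains nearly $\sqrt k$.

*Proof of Theorem 4(i).* The schedule has $k$ steps. It turns down the noise below any path that has behaved unusually. Such paths are rare, so they consume little of the privacy budget.

**The schedule.** Let $\zeta_{v,t}$ and $\zeta'_{v,t}$ be independent standard Gaussians. A *rectangle* is a set of consecutive nodes on a downward path, times an interval of steps. Call a rectangle with $a$ cells *bad* if the sum of $\zeta$ over it exceeds $\lambda\sqrt a$ in absolute value, where $\lambda=4\sqrt{\log k}$.

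A node $v$ is *muted* at step $t$ if $\mathrm{path}(v)\times[1,t-1]$ contains a bad rectangle. Muted nodes stay muted, and their descendants are muted too. Let $\tau\le k$ be the last step at which the muted nodes have total weight at most $1$. Whether $t\le\tau$ is known before step $t$.

Put $a_{v,t}=0$ if $t\le\tau$ and $v$ is muted at step $t$, and $a_{v,t}=1$ otherwise. Define

$$(\Delta_t)_v=\sqrt2\,\big(a_{v,t}\zeta_{v,t}+k^{-1/2}\zeta'_{v,t}\big).$$

Then $\Sigma_t=\mathrm{diag}(2ka_{v,t}+2)$. This is admissible, because the nodes with $a_{v,t}=1$ and those with $a_{v,t}=0$ each contribute at most $1/2$ to $\sum_v\mu_v/(\Sigma_t)_{vv}$.

We split $M/\sqrt2$ into three parts and bound $\mathbb E\,h$ of each.

**Background noise.** The $\zeta'$ terms sum to a standard Gaussian vector, which contributes at most $2k$.

**Steps after $\tau$.** A path carries at most $k^4$ rectangles, each bad with probability at most $2k^{-8}$. So the expected muted weight at step $k$ is at most $2k^{-3}$, and Markov's inequality gives $\Pr(\tau<k)\le2k^{-3}$. Given the first $\tau$ steps, the later $\zeta$ terms sum to $\mathcal N(0,(k-\tau)I)$. They contribute at most $2k^{-3}\cdot2k^{3/2}\le2$.

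**Steps up to $\tau$.** Fix a path $v_1,\dots,v_j$ from the root. Let $t_i\le\tau$ be the last step at which $v_i$ is unmuted, so $t_1\ge\dots\ge t_j\ge1$. The sum along the path is

$$\sum_i\zeta_{v_i,t_i}+\sum_i\sum_{t<t_i}\zeta_{v_i,t}.\tag{2}$$

There are at most $2^{k+1}4^k$ choices of a path and a monotone sequence. Each fixed choice makes the first sum Gaussian with variance at most $k$. So its maximum over all choices has expectation at most $3k$.

The second sum runs over a staircase. Any rectangle in this staircase lies in $\mathrm{path}(v_i)\times[1,t_i-1]$, where $v_i$ is its deepest node. Hence no such rectangle is bad.

We claim that a staircase of width $a$ and height $b$ can be partitioned into rectangles with

$$\sum\sqrt{\text{area}}\le\sqrt{ab}\,\log_2(2a).$$

This is the usual dyadic splitting. Remove the largest rectangle spanning columns $1$ to $\lceil a/2\rceil$. Two staircases remain, with widths at most $a/2$ and heights summing to at most $b$. Induction and Cauchy–Schwarz bound the total by $\sqrt{ab}+\sqrt{ab}\log_2a$, as claimed.

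Therefore the second sum in (2) is at most $\lambda k\log_2(2k)$ on every path. Adding the three parts gives $\mathbb E\,h(M)\le Ck\log^{3/2}k$. The law of $M$ is symmetric, so $\mathbb E\|M\|_W=2\,\mathbb E\,h(M)$. ∎

Both of our lower bounds turn stability into a bound on Fisher information. Suppose $y$ takes finitely many values and $Y$ has a smooth positive density $p_y$ given $y$. Write

$$\mathcal I(Y\mid y)=\mathbb E\big[\nabla\log p_y(Y)\,\nabla\log p_y(Y)^\top\big].$$

The next two lemmas are proved in Appendix A. The first supplies a nearly shift-invariant prior, as in the Hunt–Stein argument and the reductions of Bhaskara et al. (2012) and Edmonds et al. (2020).

**Lemma 6.** *Let $\rho\le1$ and $L=\lceil\pi/\rho\rceil$. There is a random vector $\mathbf n\in\{1,\dots,L-1\}^r$ with $\mathrm{Hel}(\mathbf n+e_j,\mathbf n)\le\rho$ for every $j$.*

Given vectors $\theta_1,\dots,\theta_r$ and $T\ge rL$, reserve $L$ records for each $\theta_j$. Let $Z(\mathbf n)$ hold $\theta_j$ in the first $n_j$ of them, and zero in all other records. Then $Z(\mathbf n+e_j)$ and $Z(\mathbf n)$ are neighbors.

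**Lemma 7.** *Let $\Sigma$ be admissible, let $y$ take finitely many values, and let $Y=X+\rho^{-1/2}\Sigma^{1/2}\xi$. For $\|\theta\|_*\le1$,*

$$\sqrt{\theta^\top\mathcal I(Y\mid y)\,\theta}\le3\,\mathrm{Hel}\big((X+\theta,y),(X,y)\big)+\rho/2 .$$

*Proof of Theorem 4(ii).* Scale so that $G=1$. Take $d$ columns of a Hadamard matrix of order $r=d+2$, and multiply column $v$ by $\sqrt{\mu_v}$. The rows $\theta_j$ satisfy $\|\theta_j\|_*=1$ and $\frac1r\sum_j\theta_j\theta_j^\top=\mathrm{diag}(\mu)$.

Let $X=\sum_jn_j\theta_j-T\hat g(Z(\mathbf n))$ be the scaled error. To pass from $X+\theta_j$ to $X$, first replace the dataset by $Z(\mathbf n+e_j)$, and then replace $\mathbf n+e_j$ by $\mathbf n$. Each replacement costs at most $\rho$, so $\mathrm{Hel}(X+\theta_j,X)\le2\rho$.

Set $Y=X+\sqrt{k/\rho}\,\xi$. By Lemma 7, its Fisher matrix satisfies $\sum_v\mu_v\mathcal I_{vv}\le49\rho^2$.

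We now compare the best path with the average path, level by level. A recursion of this kind is used for continual counting by Bairaktari and Larsen (2026). Let $m_v$ be the largest sum of $Y$ along a path from $v$ to a leaf, including $Y_v$. Let $v'$ be the sibling of $v$. Expanding $\max(a,b)=(a+b)/2+|a-b|/2$ at each node gives

$$\|Y\|_W\ \ge\ \max_{\text{leaves }l}\sum_{u\in\mathrm{path}(l)}Y_u-\sum_v\mu_vY_v\ =\ \frac12\sum_v\mu_v|m_v-m_{v'}| .$$

The difference $F=m_v-m_{v'}$ is $Y_v$ plus a function of the other coordinates. Let $a=\mathbb E|F|$, which we may assume finite, and let $\bar F$ be $F$ clipped to $[-2a,2a]$. Markov's inequality and integration by parts give

$$\tfrac12\le\Pr(|F|<2a)=\mathbb E\,\partial_v\bar F=-\mathbb E[\bar F\,\partial_v\log p(Y)]\le2a\sqrt{\mathcal I_{vv}} .$$

Jensen's inequality with weights $\mu_v/k$ now gives

$$\mathbb E\|Y\|_W\ge\frac18\sum_v\mu_v\mathcal I_{vv}^{-1/2}\ge\frac{k^{3/2}}{56\rho}.$$

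Finally, $\mathbb E\|Y-X\|_W\le4k^{3/2}/\sqrt\rho$. For small $\rho_0$, this is at most half of the last bound. ∎

The separation persists when the domain is the unit ball of the norm, where it concerns the constant $V$ itself. The proof is in Appendix A.

**Corollary 8.** *For infinitely many $d$ there is a norm on $\mathbb R^d$ such that, with $W$ its unit ball, every $(V,2)$-RDP distribution satisfies*

$$\mathrm{Opt}\le C\,\frac{(\log\log d)^{3/2}}{\sqrt{\log d}}\cdot\frac{G\sqrt V}{\rho T}.$$

## 4 The General Case

We return to an arbitrary norm and domain.

**Theorem 9.** *Suppose Assumption 1 holds, $\rho\le\rho_0$, and $\rho T\ge Cd^2\sqrt{\log2d}\,(1+G/(DH))$. There is a convex, $G$-Lipschitz, $H$-smooth loss on which every $\rho$-stable algorithm has worst-case expected excess risk at least*

$$\frac{c\,G\gamma}{\rho T\sqrt{\log2d}} .$$

**Remark 10.** The same bound holds for population risk, by the resampling reduction of Bassily et al. (2019). Run a $\rho$-stable algorithm on $T$ draws with replacement from $Z$. The multiplicity of one record has second moment at most $2$, so the result is $\sqrt2\rho$-stable.

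Some polynomial requirement on $T$ is necessary. On the $\ell_1$ ball, private Frank–Wolfe has a rate that is only polylogarithmic in $d$ (Talwar et al., 2014).

The main tool says that a sum of about $\log d$ vectors with bounded Fisher information is as spread out as a Gaussian.

**Lemma 11.** *Suppose $\mathbb E|Y|^2<\infty$ and $\mathcal I(Y\mid y)\preceq\Lambda^{-1}$. Let $(Y_i,y_i)_{i\le q}$ be independent copies, and put $m_i=\mathbb E[Y_i\mid y_i]$. Then*

$$\mathbb E\,h\Big(\sum_iY_i\Big)\ge\mathbb E\,h\Big(\sum_im_i+\frac{\sqrt q}2\Lambda^{1/2}\xi\Big)-\sqrt q\,de^{-q/2}\,\mathbb E\,h(\Lambda^{1/2}\xi).$$

**Remark 12.** Take $y$ constant, center $Y$, and set $q=\lceil2\log4d\rceil$. The triangle inequality gives a Cramér–Rao inequality for every norm:

$$\mathbb E\|Y-\mathbb EY\|\ge\frac{\mathbb E\|\mathcal I(Y)^{-1/2}\xi\|}{4\sqrt{\lceil2\log4d\rceil}} .$$

The order of the denominator is sharp. The density $\prod_i\cos^2(\pi x_i/2)$ on $[-1,1]^d$ has Fisher matrix $\pi^2I$, so a slight smoothing of it attains this order for the $\ell_\infty$ norm. Related Gaussian comparisons are known for log-concave vectors (Hargé, 2004; Eldan and Lehec, 2014). No log-concavity is needed here.

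We also need the optimality condition for $\gamma$, which follows the proof of John's ellipsoid theorem. Change coordinates so that the minimizing covariance is $I$, and write $w=\mathbb E\,h(\xi)=\gamma/2$.

**Lemma 13.** *We have $D\le3w$. Moreover, there are $r\le d^2$ vectors with $|\theta_j|=\|\theta_j\|_*=1$, and probabilities $\nu_j$, such that $Q=\sum_j\nu_j\theta_j\theta_j^\top$ is invertible and:*

*(i) $\|v\|_*\le|v|_Q$ for all $v$, where $|v|_Q^2=v^\top Q^{-1}v$;*

*(ii) for all $\Sigma,\Sigma'\succ0$,*

$$\mathbb E\,h\big((\Sigma+\Sigma')^{1/2}\xi\big)\ge w\sqrt{\frac1{\operatorname{tr}(Q\Sigma^{-1})}+\frac1{\operatorname{tr}(Q\Sigma'^{-1})}} .$$

Both lemmas are proved in Appendix B.

*Proof of Theorem 9.* We hide a Gaussian vector $X$ in the sum of the records. Accurate optimization forces its posterior mean to look as spread out as $X$ to convex test functions. Stability forces some spread to remain in the posterior. Lemma 11 shows that these demands conflict.

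Scale so that $G=3$. Set $\beta=10^{-4}$ and $q=\lceil2\log(d/\beta)\rceil$, and assume $\rho\le\beta$. Let $X\sim\mathcal N(0,\Sigma)$ with $\Sigma^{-1}=\rho^2(I+\frac\beta dQ^{-1})$. Then

$$\Sigma\preceq\rho^{-2}I,\qquad\operatorname{tr}(Q\Sigma^{-1})=(1+\beta)\rho^2,\qquad\mathbb E|X|_Q^2\le\frac{d^2}{\beta\rho^2}.\tag{3}$$

**Step 1: the losses.** Let $\mathcal F$ be the set of convex functions $\Phi:\mathbb R^d\to\mathbb R$ with $\Phi(0)=0$ and all subgradients in $W$. For $\Phi\in\mathcal F$ and $\|z\|_*\le2$, define

$$f(x)=\max_{\|v\|_*\le1}\Big\{\langle v,x\rangle-\frac{\Phi(Tv)}T-\frac{|v|_Q^2}{2H}\Big\},\qquad\ell(x,z)=f(x)-\langle z,x\rangle .$$

By Lemma 13(i), $f$ is the conjugate of a function on the dual unit ball that is $1/H$-strongly convex for $\|\cdot\|_*$. So $\ell$ is convex, $3$-Lipschitz and $H$-smooth.

Suppose each of these losses admits a $\rho$-stable algorithm with excess risk at most $\varepsilon/T$. Round its output to a fine finite net of $W$. This preserves stability and gives excess risk at most $2\varepsilon/T$. We will show that $\varepsilon\ge cw/(\rho\sqrt q)$.

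**Step 2: the data.** Draw $\mathbf n$ from Lemma 6, independently of $X$. Our assumption on $T$ gives $rL\le T/2$. Let $a=X-\sum_jn_j\theta_j$, and let $\Pi$ be the radial retraction onto $\{\|\cdot\|_*\le T\}$. Add $\Pi(a)/T$ to every record of $Z(\mathbf n)$, and let $y$ be the algorithm's output on this dataset.

The records sum to $X+e$, where

$$\|e\|_*=(\|a\|_*-T)_+\le(\|X\|_*-T/2)_+\le|X|_Q^2/(2T).$$

The move $(\mathbf n,X)\mapsto(\mathbf n+e_j,X+\theta_j)$ fixes $a$, so it changes only one record. Paying in turn for stability, the shift of $\mathbf n$ and the shift of $X$, we get

$$\mathrm{Hel}\big((X+\theta_j,y),(X,y)\big)\le2\rho+\tfrac12|\Sigma^{-1/2}\theta_j| .$$

By (3),

$$\sum_j\nu_j\,\mathrm{Hel}^2\big((X+\theta_j,y),(X,y)\big)\le9\rho^2.\tag{4}$$

**Step 3: excess risk bounds a Jensen gap.** Any $x\in\partial\Phi(X)$ lies in $W$ and satisfies $Tf(x)\le\langle X,x\rangle-\Phi(X)$. Comparing $y$ with this point shows that $T$ times the excess risk is at least

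$$Tf(y)-\langle X,y\rangle+\Phi(X)-D\|e\|_* .$$

Let $m=\mathbb E[X\mid y]$, and take $v=\Pi(m)/T$ in the definition of $f(y)$. Since $\|\Pi(m)-m\|_*\le|m|_Q^2/(4T)$,

$$Tf(y)-\langle m,y\rangle\ge-\Phi(m)-\Big(\frac D4+\frac1{2H}\Big)\frac{|m|_Q^2}T .$$

Take expectations, using $\mathbb E\langle X,y\rangle=\mathbb E\langle m,y\rangle$ and $\mathbb E|m|_Q^2\le\mathbb E|X|_Q^2$:

$$\mathbb E\,\Phi(X)-\mathbb E\,\Phi(m)\le\Gamma:=2\varepsilon+\frac{(D+1/H)\,d^2}{\beta\rho^2T}.\tag{5}$$

**Step 4: one observation for all $\Phi$.** So far $y$ depends on $\Phi$. The set $\mathcal F$ is convex, and by Arzelà–Ascoli it is compact under locally uniform convergence. For a fixed observation, the gap in (5) is continuous and affine in $\Phi$. Hence there are finitely many observations $y^1,\dots,y^p$ such that every $\Phi$ has gap below $2\Gamma$ for at least one of them.

The vectors of these $p$ gaps form a convex set disjoint from $(2\Gamma,\infty)^p$. A separating hyperplane gives a distribution on the index $i$ under which the average gap is at most $2\Gamma$ for every $\Phi$.

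Draw $i$ from this distribution independently of $X$, and redefine $y=(i,y^i)$ and $m=\mathbb E[X\mid y]$. Then (4) still holds, and

$$\mathbb E\,\Phi(m)\ge\mathbb E\,\Phi(X)-2\Gamma\qquad\text{for all }\Phi\in\mathcal F.\tag{6}$$

**Step 5: comparing widths.** Let $Y=X+\rho^{-1/2}\xi$ and $\Lambda=(\mathcal I(Y\mid y)+\rho^2I)^{-1}$. Then $\mathbb E[Y\mid y]=m$ and $\Lambda\preceq\rho^{-2}I$. Lemma 7 and (4) give

$$\operatorname{tr}(Q\Lambda^{-1})\le(9.5\rho)^2+\rho^2\le100\rho^2 .$$

Apply Lemma 11 to $q$ copies. Its left side is at most $\sqrt{q(1+\rho)}\,w/\rho$, because $Y$ is a centered Gaussian with covariance at most $(1+\rho)\rho^{-2}I$.

On its right side, replace each $m_i$ in turn by an independent copy of $X$. Each replacement costs at most $2\Gamma$ by (6), applied to $\Phi(x)=\mathbb E[h(x+U)-h(U)]$, where $U$ is the sum of the other terms. After all replacements, the argument of $h$ is Gaussian with covariance $q(\Sigma+\Lambda/4)$. Lemma 13(ii) then gives

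$$2q\Gamma\ \ge\ \frac{\sqrt q\,w}\rho\left(\sqrt{\frac1{1+\beta}+\frac1{400}}-\sqrt{1+\rho}-\beta\right)\ \ge\ \frac{\sqrt q\,w}{1000\rho}.$$

Since $D\le3w$, our assumption on $T$ makes the second term of $\Gamma$ at most $w/(4000\rho\sqrt q)$. Therefore $\varepsilon\ge w/(8000\rho\sqrt q)$. ∎

## 5 Conclusion

A learner that chooses the shape of its noise can optimize with less error than any private mechanism needs to release one gradient. The advantage reaches $(\log d)^{1/2-o(1)}$ and, for large datasets, never exceeds $O(\sqrt{\log d})$. In particular, the size of the best RDP distribution does not determine the cost of private optimization up to constants.

**Limitations:** The two sides of Theorem 3 differ by $(\log\log d)^{3/2}$. The lower bounds require $\rho$ below a small universal constant and $T$ polynomially large in $d$. Algorithm 1 makes many passes over the data, and we do not know how to compute its value functions efficiently. Its guarantee is for empirical risk, so a population guarantee needs an additional generalization term. We also do not know whether the best noise schedule determines $\mathrm{Opt}$ up to constants in every geometry.

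## A Proofs for the Tree Case (Section 3)

*Proof of Lemma 6.* Take independent coordinates with $\Pr(n_j=i)=\frac2L\sin^2(\pi i/L)$. Then

$$\mathrm{Hel}^2(\mathbf n+e_j,\mathbf n)=\frac2L\sum_{i=0}^{L-1}\Big(\sin\frac{\pi(i+1)}L-\sin\frac{\pi i}L\Big)^2=4\sin^2\frac\pi{2L}\le\rho^2.\qquad∎$$

*Proof of Lemma 7.* The function $\log p_y(x)+\frac\rho2x^\top\Sigma^{-1}x$ is a log-Laplace transform, so it is convex. Put $r_\pm=p_y(Y\pm\theta)/p_y(Y)$. Convexity and admissibility give

$$\pm\partial_\theta\log p_y(Y)\le\log r_\pm+\rho/2\le2(\sqrt{r_\pm}-1)+\rho/2 .$$

Both variables $\sqrt{r_\pm}-1$ have $L^2$ norm $\mathrm{Hel}((Y+\theta,y),(Y,y))$. By post-processing, this is at most the corresponding distance for $X$. Take $L^2$ norms and use $2\sqrt2\le3$. ∎

*Proof of Corollary 8.* Keep the notation of the tree, and let $B=d^2$. On $(\mathbb R^d)^B$, take the norm whose dual is

$$\|g\|_*'=\max\Big\{\frac1B\sum_b\|g_b\|_W,\ \frac5B\Big(\sum_b\|g_b\|_*^2\Big)^{1/2}\Big\}.$$

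Since $D\le5$, placing $(B/5)\theta$ in one block gives a vector of norm $\|\theta\|_*$. So if $R$ has a $(V,2)$-RDP distribution, each $5R_b/B$ meets the divergence condition on the tree. Remark 5 gives $\sqrt V\ge cBk^{3/2}$.

Conversely, run the schedule $M$ of Theorem 4(i) independently in each block, multiplied by $B/5$. The second term in the maximum makes the resulting schedule $M'$ admissible. Also, $\mathbb E\|M\|_*^2\le\sum_v(2k+2)/\mu_v\le4kd^2$. Therefore

$$\mathbb E\|M'\|_*'\le\frac B5\big(\mathbb E\|M\|_W+10\sqrt k\big)\le CBk\log^{3/2}k .$$

Apply Theorem 1, noting that the logarithm of the new dimension is $\Theta(k)$. ∎

## B Proofs for the General Case (Section 4)

We use two standard results.

**Smooth transport** (Brenier's theorem with Caffarelli's regularity theory; see Cordero-Erausquin and Figalli, 2019). For every smooth positive probability density on $\mathbb R^d$, there is a convex $\varphi$ such that $\nabla\varphi$ is a smooth diffeomorphism and $\nabla\varphi(\xi)$ has that density.

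**Gaussian covariance identity** (see Houdré et al., 1998). Let $\xi^t=t\xi+\sqrt{1-t^2}\,\xi'$, with $\xi'$ an independent copy of $\xi$. Then

$$\mathrm{Cov}(F(\xi),F'(\xi))=\int_0^1\mathbb E\langle\nabla F(\xi^t),\nabla F'(\xi)\rangle\,dt .$$

When $F$ and $\nabla F$ are bounded, the identity extends by approximation to smooth $F'$ with $F'(\xi)$ and $\nabla F'(\xi)$ integrable.

*Proof of Lemma 11.* The use of transport Hessians follows Hargé (2004) and Fathi (2019). We will show that Fisher information controls their inverses. After a linear change of coordinates, we may assume $\Lambda=I$.

**Step 1: inverse Hessians.** Represent $Y=\nabla\varphi_y(\xi)$ with $\xi$ independent of $y$, and put $A=\nabla^2\varphi_y(\xi)\succ0$. Then $\xi=\nabla\varphi_y^*(Y)$ and $A^{-1}=\nabla^2\varphi_y^*(Y)$. For a unit vector $u$, integration by parts and Cauchy–Schwarz give

$$\mathbb E\,u^\top A^{-1}u=-\mathbb E\big[\langle u,\xi\rangle\,\partial_u\log p_y(Y)\big]\le1 .$$

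Similarly, $\mathbb E\operatorname{tr}A=\mathbb E\langle\xi,Y\rangle<\infty$. Both integrations by parts are justified by cutoffs increasing to $1$, since the integrands on the left are nonnegative and those on the right are integrable.

**Step 2: sums of Hessians.** Since $e^{-x}\le1/(ex)$ for $x>0$, Step 1 gives $\mathbb E\,e^{-A}\preceq e^{-1}I$. As in Ahlswede and Winter (2002), repeated use of the Golden–Thompson inequality gives $\mathbb E\operatorname{tr}e^{-\sum_iA_i}\le de^{-q}$. By Markov's inequality, the event

$$\mathcal E=\Big\{\sum_iA_i\not\succeq\tfrac q2I\Big\}$$

has probability at most $de^{-q/2}$.

**Step 3: comparison.** Let $\bar h(x)=\mathbb E\,h(x+\epsilon\xi)$. This function is smooth and convex, with bounded Hessian and gradients in $W$. Put

$$b=\sum_im_i+\tfrac12\sum_i\xi_i,\qquad b^t=\sum_im_i+\tfrac12\sum_i\xi_i^t .$$

Given $y_1,\dots,y_q$, the vector $\sum_iY_i-b$ has mean zero. Convexity and the covariance identity, applied conditionally to $(\xi_1,\dots,\xi_q)$, give

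$$\begin{aligned}\mathbb E\,\bar h\Big(\sum_iY_i\Big)-\mathbb E\,\bar h(b)&\ge\mathbb E\Big\langle\nabla\bar h(b),\sum_iY_i-b\Big\rangle\\&=\frac12\int_0^1\mathbb E\operatorname{tr}\Big[\nabla^2\bar h(b^t)\Big(\sum_iA_i-\frac q2I\Big)\Big]dt\\&\ge-\frac q4\int_0^1\mathbb E\big[\mathbf 1_{\mathcal E}\operatorname{tr}\nabla^2\bar h(b^t)\big]\,dt .\end{aligned}$$

Now condition on all the $y_i$ and $\xi_i$. This determines $\mathcal E$, and $b^t$ becomes a constant plus $\sigma_t\xi'$, where $\sigma_t=\frac12\sqrt{q(1-t^2)}$. Under this conditioning,

$$\mathbb E\operatorname{tr}\nabla^2\bar h(b^t)=\mathbb E\langle\nabla\bar h(b^t),\xi'\rangle/\sigma_t\le\mathbb E\,h(\xi)/\sigma_t .$$

Integrating over $t$ bounds the error by $\frac\pi4\sqrt q\,de^{-q/2}\,\mathbb E\,h(\xi)$. Let $\epsilon\to0$. ∎

*Proof of Lemma 13.* The admissible set is closed and the objective defining $\gamma$ is coercive, so a minimizer exists. In our coordinates $|\theta|\le\|\theta\|_*$, and hence $\|x\|\le|x|$. For $x,x'\in W$,

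$$w\ge\mathbb E\max(\langle\xi,x\rangle,\langle\xi,x'\rangle)=|x-x'|/\sqrt{2\pi}.$$

This proves $D\le3w$.

Let $Q$ be the symmetric part of $\mathbb E[\nabla h(\xi)\xi^\top]/w$. It has trace $1$. It is positive definite because, along each line in direction $u\ne0$, the derivative $\partial_uh$ is nondecreasing and nonconstant.

Let $\Theta=\{\theta:|\theta|=\|\theta\|_*=1\}$, which is nonempty by minimality. Suppose $Q\notin\mathrm{conv}\{\theta\theta^\top:\theta\in\Theta\}$. Separate the two sets and subtract a multiple of $I$. This gives a symmetric $B$ with

$$\theta^\top B\theta>0>\operatorname{tr}(QB)\qquad\text{for all }\theta\in\Theta .$$

By compactness, $(I+tB)^2$ is admissible for small $t>0$. But $\mathbb E\,h((I+tB)\xi)$ has derivative $w\operatorname{tr}(QB)<0$ at $t=0$, contradicting minimality. Carathéodory's theorem now gives the representation of $Q$ with $r\le d^2$.

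For (i), write $v=\sum_j\nu_j\langle\theta_j,Q^{-1}v\rangle\theta_j$. The triangle inequality and Cauchy–Schwarz give $\|v\|_*\le|v|_Q$.

For (ii), let $a^2+b^2=1$. Since $\nabla h(a\xi+b\xi')\in W$ almost surely,

$$\begin{aligned}\mathbb E\,h(\Sigma^{1/2}\xi+\Sigma'^{1/2}\xi')&\ge\mathbb E\big\langle\nabla h(a\xi+b\xi'),\ \Sigma^{1/2}\xi+\Sigma'^{1/2}\xi'\big\rangle\\&=w\big(a\operatorname{tr}(Q\Sigma^{1/2})+b\operatorname{tr}(Q\Sigma'^{1/2})\big).\end{aligned}$$

Jensen's inequality in an eigenbasis of $\Sigma$ gives $\operatorname{tr}(Q\Sigma^{1/2})\ge\operatorname{tr}(Q\Sigma^{-1})^{-1/2}$, and likewise for $\Sigma'$. Optimize over $a$ and $b$. ∎
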